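# Acting on Confounded Data: Optimal Experiment Size with Many Segments and Random Arrivals

Claude

*Autonomous unpublished manuscript*

A decision maker who holds a confounded model of treatment effects can run an experiment before choosing whom to treat. We ask how large the experiment must be if the choice has to be within $\epsilon$ of optimal with probability $1-\delta$, however misleading the model may be. We answer this for binary outcomes, $d$ equally large segments, and participants who arrive at random. For every joint distribution of confounded estimates and true outcome probabilities, and for all but countably many $\epsilon$, the optimal size grows as $d^{1-1/K}$. The index $K\in\{1,2,\dots,\infty\}$ counts the conditional moments needed to exclude a regret of $\epsilon$, and an ordinary A/B test attains the rate without knowing it. For $2\le K<\infty$, we also find the exact leading constant over all adaptive experiments, as $d\to\infty$ and then $\delta\to0$. If the model preserves the ranking of effects, order $\sqrt d/\epsilon^2$ participants suffice at fixed confidence, and this rate cannot be improved in general even for a model without bias. A model that only selects the right half of the population can need $d^{1-\Theta(\sqrt\epsilon)}$.

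Key words: causal decision making, confounding, ranking preservation, sequential experiments

## 1. Introduction

Firms that target advertisements or retention offers usually hold far more historical data than experimental data. Historical data are confounded, but a biased model can still lead to good decisions (Fernández-Loría and Provost 2022). Fernández-Loría and Loría (2022) give two conditions for this. A confounded model is optimal at one budget when it places the right individuals above the cutoff. It is optimal at every budget when it satisfies their **ranking preservation assumption (RPA)**, under which larger effects receive larger estimates.

Historical data normally cannot establish either condition. Those authors therefore recommend checking the model with an experiment, and they expect the check to be much cheaper than training a new model. Estimating the value of a given ranking is indeed cheap (Yadlowsky et al. 2025). However, that value does not reveal how much a better ranking would gain. The latest version of their study (Fernández-Loría et al. 2026) traces this gain to differences in effects among individuals with the same score, which are expensive to learn. The question is how much experimentation it takes to know that these differences can be ignored.

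Existing results do not settle this question. Methods that combine the two kinds of data typically restrict the bias (Kallus et al. 2018) or target estimation error (Rosenman et al. 2020). With an unknown bias, there are impossibility results for a single effect (Gerber et al. 2004) and for choosing among treatments (Yang et al. 2025). For allocation across $d$ segments, Casacuberta and Hardt (2026) improve the dependence on accuracy, but their experiment remains at least linear in $d$. Closest to us, Kong et al. (2020) and Lee et al. (2023) estimate the optimal value of a linear contextual bandit from sublinear samples, under assumptions on the features. Goldwasser et al. (2021) show that verifying a classifier can be cheaper than learning one.

Our main contribution is to determine the optimal experiment size for every pattern of confounding, when outcomes are binary and participants arrive at random from $d$ equally large segments (Section 2). Outside a countable set of tolerances, its growth in $d$ is one of

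$$1,\quad d^{1/2},\quad d^{2/3},\quad d^{3/4},\quad\dots,\quad d,$$

and a moment problem determines which one. For the intermediate rates, we also obtain the exact constant at high confidence. The procedures that attain these sizes are valid for every $d$ under arbitrary confounding.

Our second contribution is to separate the two conditions of Fernández-Loría and Loría (Section 3). The RPA gives the rate $\sqrt d$, as does a model without bias. Optimality at one budget is compatible with every intermediate rate, and we compute its worst case exactly when half of the population is treated. Section 4 evaluates the constant in an example.

Several of our tools are established. The link between repeated observations, moments, and exponents of the form $1-1/k$ comes from distribution testing and estimation (Raskhodnikova et al. 2009, Valiant 2011, Acharya et al. 2017, Tian et al. 2017). Expressing a constant as a game between a design and an alternative follows Chernoff (1959) and Garivier and Kaufmann (2016). Our final test is an e-value (Grünwald et al. 2024). What is new is the matching exponent and constant for each confounded model, attained without knowing how the model is confounded.

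## 2. Certifying a Decision

The population consists of $d$ equally large segments. In segment $x$, the outcome equals 1 with probability $\theta_{x0}$ without treatment and $\theta_{x1}$ with treatment. The conditional average treatment effect is $\beta_x=\theta_{x1}-\theta_{x0}$.

The historical data provide a known **signal** $w_x$ in a compact Euclidean set $W$. The signal could be a confounded effect estimate, including its sampling error, or the segment's entire table of past treatments and outcomes. The **type** $(w_x,\theta_x)$ lies in a known compact set $\Omega\subseteq W\times[0,1]^2$. The choice $\Omega=W\times[0,1]^2$ assumes nothing about the confounding.

A fraction $q\in(0,1)$ of the population is to be treated. A **policy** is a vector $a\in[0,1]^d$ with average $q$. Its value is $d^{-1}\sum_x a_x\beta_x$, and its **regret** is the largest value of any policy minus its own.

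Participants arrive one at a time, from segments drawn independently and uniformly. A **procedure** knows all the signals. For each participant, it sees the segment $X$, chooses a treatment $T\in\{0,1\}$, and sees an outcome $Y\sim\text{Bernoulli}(\theta_{XT})$. Its choices may be random and may depend on the entire past. After $\tau$ arrivals, it stops and returns a policy. For $\epsilon,\delta\in(0,1)$, the procedure is **valid** if

$$\mathbb P[\tau<\infty\text{ and regret}>\epsilon]\le\delta\quad\text{for every }d\text{ and every population in }\Omega^d. \tag{1}$$

To compare valid procedures, we draw the types independently from a distribution $\mu$ on $\Omega$, called the **profile**. We write $\mathbb P_\mu$ for the resulting probabilities. The profile describes how the confounded model relates to the truth. It plays no part in Equation 1.

### 2.1. The Index of a Confounded Model

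Write $\beta=\theta_1-\theta_0$ and $\bar\beta(w)=\mathbb E_\mu[\beta\mid w]$. The value of treating the top fraction $q$ under a profile $\nu$ is

$$V(\nu)=\min_{|t|\le1}\{qt+\mathbb E_\nu(\beta-t)_+\}. \tag{2}$$

The best value that can be reached under $\mu$ using only the signal is

$$U=\min_{|t|\le1}\{qt+\mathbb E_\mu(\bar\beta(w)-t)_+\}. \tag{3}$$

Write $\nu\sim_k\mu$ if the two profiles have the same distribution of $w$ and the same conditional moments $\mathbb E[\theta_0^i\theta_1^j\mid w]$ for $i+j\le k$. The **gaps** of $\mu$ are

$$G_k=\max_{\nu\sim_k\mu}V(\nu)-U\quad(k\ge1),\qquad G_\infty=V(\mu)-U. \tag{4}$$

Thus $G_\infty$ is the regret of the best use of the signal, and $G_k$ is the largest regret that $k$ moments leave possible. The gaps decrease to $G_\infty$, because $(\beta-t)_+$ can be approximated uniformly by polynomials. The **index** is

$$K=\min\{k\ge1:G_k<\epsilon\}, \tag{5}$$

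with $K=\infty$ and $1/K=0$ if there is no such $k$.

**Theorem 1.** *Fix $\Omega$, $q$, $\epsilon$, and $\delta$.*

*(a) There is a valid procedure that assigns treatments by fair coin flips, uses at most $n_0=\lceil8(d+\log(4/\delta))/\epsilon^2\rceil$ arrivals, and satisfies, for every profile $\mu$,*

$$\lim_{\lambda\to\infty}\limsup_{d\to\infty}\mathbb P_\mu[\tau>\lambda d^{1-1/K}]=0.$$

*(b) Consider any valid procedure, even one designed for $\mu$. If $2\le K<\infty$ and $G_{K-1}>\epsilon$, then for every $\lambda>0$,*

$$\limsup_{d\to\infty}\mathbb P_\mu[\tau\le\lambda d^{1-1/K}]\le\delta+\lambda^K/K!.$$

*If $G_\infty>\epsilon$, then $\limsup_{d\to\infty}\mathbb P_\mu[\tau\le\lambda d]\le\delta$ for $0<\lambda<(G_\infty-\epsilon)/2$.*

Appendix A contains the proof. The size is bounded when $K=1$, and otherwise the two parts match unless $\epsilon$ equals a gap. Confounded data therefore save a power of $d$ whenever $G_\infty<\epsilon$, and at most a constant factor when $G_\infty>\epsilon$.

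The exponents come from the birthday problem. Moments of order $k$ become visible only when $k$ participants share a segment, which first happens after about $d^{1-1/k}$ arrivals.

### 2.2. The Leading Constant

Adaptive assignment cannot improve the exponent, but it enters the constant. A **tree** $\sigma$ of depth $k$ specifies the treatment of each of a segment's first $k$ participants as a function of the earlier outcomes in that segment. Let $p_\nu(\cdot\mid w,\sigma)$ be the distribution of those $k$ outcomes given the signal, under profile $\nu$.

The **rivals** of $\mu$ match its lower moments but leave a regret of at least $\epsilon$:

$$\mathcal A=\{\nu:\nu\sim_{K-1}\mu,\ V(\nu)-U\ge\epsilon\}.$$

With $\sigma$ ranging over trees of depth $K$, define

$$J(\nu)=\mathbb E_\mu\Big[\max_\sigma\mathrm{KL}\big(p_\mu(\cdot\mid w,\sigma)\,\|\,p_\nu(\cdot\mid w,\sigma)\big)\Big],\qquad I=\inf_{\nu\in\mathcal A}J(\nu). \tag{6}$$

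**Theorem 2.** *Suppose $2\le K<\infty$ and $G_{K-1}>\epsilon$. Then $0<I<\infty$. Let*

$$n^*=\left(\frac{K!\,\log(1/\delta)}{I}\right)^{1/K}d^{1-1/K}. \tag{7}$$

*(a) There is a family of valid procedures, one for each $\delta$ and depending on neither $\mu$ nor $K$, such that for every $c>1$,*

$$\lim_{\delta\to0}\limsup_{d\to\infty}\mathbb P_\mu[\tau>cn^*]=0.$$

*(b) Every family of valid procedures satisfies, for every $c<1$,*

$$\lim_{\delta\to0}\limsup_{d\to\infty}\mathbb P_\mu[\tau\le cn^*]=0.$$

Appendix B contains the proof. Confidence enters only through $\log^{1/K}(1/\delta)$, because the number of informative segments grows as the $K$-th power of the number of arrivals.

## 3. Settings Where a Small Experiment Is Enough

From here on, the signal is a confounded effect estimate in $W=[-1,1]$, and $\Omega=W\times[0,1]^2$.

### 3.1. Models That Preserve the Ranking

The RPA requires $w_x>w_{x'}$ whenever $\beta_x>\beta_{x'}$. Equivalently, $\beta$ is a nondecreasing function of $w$.

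**Theorem 3.** *Every profile satisfies*

$$G_2\le\tfrac12\,\mathbb E_\mu\sqrt{\mathrm{Var}_\mu(\beta\mid w)}. \tag{8}$$

*Moreover, $G_2=0$ at every budget if and only if $\beta$ is almost surely a function of $w$. In particular, the RPA implies $K\le2$ for every $q$ and $\epsilon$. If $0<\theta_0,\theta_1<1$ almost surely, then $G_1>0$.*

Appendix C contains the proof. The gaps and $I$ do not change under a one-to-one relabeling of the signal. So, if $w$ is a strictly increasing function of $\beta$, Equation 7 gives exactly the same size as for the unbiased signal $w=\beta$.

For the RPA, we can also dispense with limits.

**Theorem 4.** *There are universal constants $C,c>0$ with the following properties.*

*(a) If $qd$ is an integer, there is a valid procedure that, on every population satisfying the RPA, stops within*

$$C\sqrt d\,\log(2/\delta)/\epsilon^2$$

*arrivals with probability at least $1-\delta$. The same holds if the effects are only uniformly within $c\epsilon$ of a nondecreasing function of the signal.*

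*(b) Let $q=1/2$, $d$ be even, $\epsilon\le1/40$, and $\delta\le1/10$. There is a population with $w_x=\beta_x$ for all $x$ on which every valid procedure has $\mathbb P[\tau>c\sqrt d/\epsilon^2]\ge1/4$.*

Appendix D contains the proof. The RPA governs only how soon the procedure stops. The decision remains protected by Equation 1 when the RPA fails.

### 3.2. Models That Are Right at One Budget

Suppose now only that $G_\infty=0$, so the signal supports a perfect decision at the current budget. For $k\ge2$, define

$$c_k=\max_{u\ge0}\frac{\sinh^2u}{\cosh^2(ku)}. \tag{9}$$

These numbers decrease strictly from $c_2=1/8$, and $k^2c_k\to\max_{z\ge0}z^2/\cosh^2z\approx0.439$.

**Theorem 5.** *Let $q=1/2$ and $k\ge2$. The largest value of $G_k$ among profiles with $G_\infty=0$ is exactly $c_k$. It is attained by a profile in which treating the half with the larger signals is optimal. Consequently, if $c_{k+1}<\epsilon<c_k$, the largest index among these profiles is $k+1$.*

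Appendix E contains the proof. At $\epsilon=0.01$, for instance, we have $c_7<\epsilon<c_6$. A model that already makes the optimal decision can then require order $d^{6/7}$ arrivals, while order $d^{1/2}$ suffices for any model that satisfies the RPA. Table 1 collects these comparisons.

**Table 1.** Optimal experiment size as $d$ grows, with $\epsilon$ and $\delta$ fixed.

| Confounded model | Size |
|---|---|
| Has no bias, with $\epsilon<G_1$ | $d^{1/2}$ |
| Satisfies the RPA, with $\epsilon<G_1$ | $d^{1/2}$ |
| Is optimal at $q=1/2$ (worst case) | $d^{1-1/K}$, with $K\approx0.66/\sqrt\epsilon$ for small $\epsilon$ |
| Has regret above $\epsilon$ even when used optimally | $d$ |

## 4. Worked Example

Let $q=1/2$. Half of the segments have effect $\Delta>0$ and half have effect $-\Delta$, with

$$\theta=\big((1-\beta)/2,\ (1+\beta)/2\big). \tag{10}$$

The confounded model reports one number for the first half and a smaller number for the second. Both numbers may be badly biased. Suppose $\Delta+2\epsilon<1$. Then $G_1=(1-\Delta)/2>\epsilon$, attained by effects $\pm1$, and $G_2=0$. So $K=2$.

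To compute $I$, code each result as $Z=(2T-1)(2Y-1)$. Its mean is $z_1=2\theta_1-1$ under treatment and $z_0=1-2\theta_0$ under control, and $\beta=(z_0+z_1)/2$. Suppose two participants in a segment both receive treatment $t$, and a rival gives $z_t$ conditional variance $v$. The divergence for this tree is

$$\kappa(v)=\sum_{i=1}^3p_i\log\frac{p_i}{p_i+b_iv},$$

where $p=\big((1+\Delta)^2/4,\ (1-\Delta^2)/2,\ (1-\Delta)^2/4\big)$ and $b=(1/4,-1/2,1/4)$. The function $\kappa$ is convex and increasing for $v\ge0$.

For each signal, one of $z_0,z_1$ has at least the conditional variance of $\beta$. Hence $J(\nu)\ge\kappa(\bar v)$, where $\bar v=\mathbb E_\nu\mathrm{Var}_\nu(\beta\mid w)$. A rival also satisfies

$$\Delta/2+\epsilon\le V(\nu)\le\tfrac12\mathbb E_\nu|\beta|\le\tfrac12\sqrt{\Delta^2+\bar v},$$

so $\bar v\ge4\epsilon(\Delta+\epsilon)$. Equality holds throughout for the rival with effects $\pm(\Delta+2\epsilon)$ that satisfies Equation 10, because all trees then give the same distribution of the coded results. Therefore,

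$$n^*=\sqrt{\frac{2d\log(1/\delta)}{\kappa\big(4\epsilon(\Delta+\epsilon)\big)}}.$$

For $\Delta=0.2$ and $\epsilon=0.02$, this is about $109\sqrt{d\log(1/\delta)}$, whatever the size of the bias.

## 5. Discussion

In our setting, an experiment that visits a vanishing fraction of the segments can certify a decision about all of them. Whether this is possible depends on the regret of the best use of the confounded model. How small the experiment can be depends on the moments of the true outcome probabilities given the model's output. Two practical questions follow.

(1) *Why do the impossibility results for unknown bias not apply?* They concern a fixed number of unknown effects. The saving here comes from the number of segments, since a few segments with repeat visits reveal how much the model misses on average.

(2) *What if something is known about the confounding?* Bounds from a sensitivity analysis can be imposed through $\Omega$. This can only lower the gaps, and Theorems 1 and 2 then give the resulting size. The guarantee in Equation 1 becomes conditional on those bounds.

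The results have limits. We count all arrivals, so the lower bounds do not cover experimenters who can recruit from segments of their choice. The rates in Theorems 1 and 2 hold the profile and the tolerance fixed, and we do not claim that those procedures are computationally efficient. Unequal segment sizes, and tolerances exactly equal to a gap, remain open.

## Appendix A: Proof of Theorem 1

We give the set of profiles the weak topology, in which it is compact. The function $V$ is continuous and concave, and each class $\{\nu:\nu\sim_k\mu\}$ is compact and convex. Let $\mu_d$ be the empirical distribution of the $d$ types. The optimal value in the population is $V(\mu_d)$, and $\mu_d\to\mu$ in probability under $\mathbb P_\mu$.

**Repeat visits.** Let $N_k(n)$ count the segments visited at least $k$ times in $n$ arrivals. A union bound gives

$$\mathbb P[N_k(n)>0]\le\frac{n^k}{k!\,d^{k-1}}. \tag{11}$$

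We also use the classical birthday limit (see Arratia et al. 1989). For fixed $k\ge2$ and $\lambda>0$, as $d\to\infty$,

$$N_k(\lfloor\lambda d^{1-1/k}\rfloor)\ \Rightarrow\ \text{Poisson}(\lambda^k/k!). \tag{12}$$

So any fixed number of segments reach $k$ visits within $O_P(d^{1-1/k})$ arrivals. This conclusion is also immediate for $k=1$.

**Records.** A *design* of order $k$ is a distribution $\pi(\cdot\mid w)$ on trees of depth $k$ for each signal. Fair coin flips are one design. Each segment independently draws a tree and follows it for its first $k$ visits. It then yields a *record* $R=(w,\sigma,y)$ with $y\in\{0,1\}^k$.

Write $\mathbb E^\pi_\nu$ for the expectation over a record whose type is drawn from $\nu$. If $\pi$ and a function $s$ of the record are continuous in $w$, then $\mathbb E_\nu^\pi s$ is continuous and affine in $\nu$. It is constant on $\sim_k$ classes, because the likelihood of $y$ is a polynomial in $\theta$ of degree at most $k$.

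Fix a population. Arrivals are symmetric across segments and independent of trees and outcomes. Hence the first $m\le d$ records come from a uniform sample of segments without replacement, and they are independent given those segments. It follows that

$$\mathbb E\sum_{i\le m}s(R_i)=m\,\mathbb E^\pi_{\mu_d}s,\qquad\mathrm{Var}\sum_{i\le m}s(R_i)\le m\|s\|_\infty^2,\qquad\mathbb E\,e^{\sum_{i\le m}s(R_i)}\le(\mathbb E^\pi_{\mu_d}e^s)^m. \tag{13}$$

The variance bound holds because the covariances are nonpositive. The last bound is Maclaurin's inequality: the average of the products of $m$ out of $d$ nonnegative numbers is at most the $m$-th power of their mean.

**Surveys.** Enumerate as $f_1,f_2,\dots$ the functions $\phi(w)\theta_0^i\theta_1^j$, where $\phi$ ranges over a countable dense subset of the unit ball of $C(W)$. Call $i+j$ the degree, and set

$$\rho_k(\nu,\nu')=\sum_{l:\ \deg f_l\le k}2^{-l}\,|\mathbb E_\nu f_l-\mathbb E_{\nu'}f_l|.$$

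This is a continuous pseudometric that vanishes exactly when $\nu\sim_k\nu'$. Under fair coin flips, the statistic

$$2^{i+j}\phi(w)\prod_{l\le i}(1-T_l)Y_l\prod_{i<l\le i+j}T_lY_l$$

is unbiased for $\phi(w)\theta_0^i\theta_1^j$ and is bounded by $2^k$.

Average these statistics over $m=\lceil4^{k+2}\eta^{-4}\rceil$ records. By Equation 13, the weighted sum $D$ of their absolute errors has mean at most $2^k/\sqrt m$. Thus $\mathbb P[D>\eta/4]\le\eta$. From a fixed finite $\eta/2$-net for $\rho_k$, choose the profile $\hat\mu$ closest to the averages. Then $\rho_k(\hat\mu,\mu_d)\le2D+\eta/2$.

We call this a *survey* of order $k$ and accuracy $\eta$. It returns the ball $B=\{\nu:\rho_k(\nu,\hat\mu)\le\eta\}$, which contains $\mu_d$ with probability at least $1-\eta$. A survey has finitely many possible outputs, so choices based on it are measurable.

Surveys have the following property.

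**(S)** *Let $O$ be an open set containing the $\sim_k$ class of $\mu$. For every small enough fixed $\eta$, we have $\mathbb P_\mu[\mu_d\in B\subseteq O]\ge1-\eta-o(1)$ as $d\to\infty$.*

Indeed, $\rho_k(\cdot,\mu)$ is bounded away from zero on the compact complement of $O$. If $\mu_d\in B$, every member of $B$ is within $2\eta+\rho_k(\mu_d,\mu)$ of $\mu$.

**Rules.** A *rule* is a continuous function $a:W\to[0,1]$. We turn it into a policy by moving the values $a(w_x)$ only upward, or only downward, until their average is $q$. Since $|\beta|\le1$, that policy has regret at most $r_a(\mu_d)$, where

$$r_a(\nu)=V(\nu)-\mathbb E_\nu[a(w)\beta]+|\mathbb E_\nu a(w)-q|.$$

The function $r_a$ is continuous. Approximate in $L^1$ a function of $w$ that attains $U$. This gives, for every $\xi>0$, a rule with

$$r_a(\nu)\le V(\nu)-U+\xi\quad\text{for all }\nu\sim_1\mu. \tag{14}$$

**Fallback.** Under fair coin flips, $Z=(2T-1)(2Y-1)$ has mean $\beta_x$ in segment $x$. Estimate the value of $a$ by $n_0^{-1}\sum_{i\le n_0}a_{X_i}Z_i$. Apply Hoeffding's inequality at the $2^d$ vertices of $[0,1]^d$. By linearity, all estimates are accurate to $\epsilon/2$, except with probability $2^{d+1}e^{-n_0\epsilon^2/8}\le\delta/2$. The policy with the best estimate then has regret at most $\epsilon$.

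**Part (a).** Run one A/B test. On its data, run the surveys of order $k$ and accuracy $\delta2^{-k-l-1}$, for all $k,l\ge1$ that need at most $d$ records. Stop as soon as a completed survey admits a rule with $r_a\le\epsilon$ throughout its ball, and use that rule. If this has not happened after $n_0$ arrivals, use the fallback. The failure probabilities sum to at most $\delta$, so the procedure is valid.

If $K=\infty$, the bound $\tau\le n_0$ suffices. Otherwise, $G_K<\epsilon$ and Equation 14 give a rule for which the open set $\{r_a<\epsilon\}$ contains the $\sim_K$ class of $\mu$. By (S), for every large $l$, the procedure stops by the end of survey $(K,l)$ with probability at least $1-\delta2^{-K-l-1}-o(1)$. That survey takes $O_P(d^{1-1/K})$ arrivals. Since $l$ is arbitrary, part (a) follows.

**Part (b).** We first show that, if $\nu\sim_1\mu$ and $\limsup 2n/d<V(\nu)-U-\epsilon$, every valid procedure satisfies

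$$\mathbb P_\nu[\tau\le n]\le\delta+o(1). \tag{15}$$

If the procedure stops before $n$, extend the experiment to $n$ arrivals with untreated participants. Condition on the signals, the transcript, and the procedure's randomness. The effects in unvisited segments remain independent, with means $\bar\beta(w_x)$. So, on $\{\tau\le n\}$, the returned policy has value at most

$$\frac1d\sum_xa_x\bar\beta(w_x)+\frac{2n}d+o_P(1).$$

For the minimizer $t$ in Equation 3, the first term is at most $qt+d^{-1}\sum_x(\bar\beta(w_x)-t)_+=U+o_P(1)$. The optimal value is $V(\nu)+o_P(1)$. Thus stopping by time $n$ entails regret above $\epsilon$, outside an event of probability $o(1)$. Averaging Equation 1 over populations proves Equation 15. Taking $\nu=\mu$ settles the case $G_\infty>\epsilon$.

For finite $K$, take $\nu\sim_{K-1}\mu$ with $V(\nu)-U>\epsilon$. For a segment's history $h=((t_1,y_1),\dots,(t_j,y_j))$, write

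$$p_\nu(h\mid w)=\mathbb E_\nu\Big[\prod_{i\le j}\theta_{t_i}^{y_i}(1-\theta_{t_i})^{1-y_i}\,\Big|\,w\Big].$$

Given the signals, the probability of a transcript is $\prod_xp_\nu(h_x\mid w_x)$ times factors that do not depend on the profile. For $j<K$, we have $p_\nu(h\mid w)=p_\mu(h\mid w)$. Hence the transcript laws under $\mu$ and $\nu$ agree on $\{N_K(n)=0\}$. Equations 11 and 15 complete the proof. Q.E.D.

## Appendix B: Proof of Theorem 2

Write $\Lambda=\log(1/\delta)$, and assume $\Lambda>1$. The set $\mathcal A$ is compact and convex, and $J$ is convex on it.

**Step 1: $0<I<\infty$.** Mix a profile attaining $G_{K-1}$ with a small weight $\alpha_1>0$ on $\mu$. This gives a rival $\nu_1\ge\alpha_1\mu$ with $V(\nu_1)-U>\epsilon$ and $J(\nu_1)\le\log(1/\alpha_1)$. So $I<\infty$.

Suppose $J(\nu_i)\to0$ along a sequence of rivals. Every conditional moment of degree $K$ is the probability of $K$ successes under some nonadaptive tree. Pinsker's inequality therefore gives $\rho_K(\nu_i,\mu)\to0$. A limit point is a rival in the $\sim_K$ class of $\mu$, which contradicts $G_K<\epsilon$.

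**Step 2: one score against all rivals.** Fix $0<\gamma_0<I$. We claim that there are a continuous design $\pi$ of order $K$ and a continuous score $s$ such that

$$\mathbb E^\pi_\mu s>\gamma_0,\qquad\mathbb E_\nu^\pi e^s<1\quad\text{for all }\nu\in\mathcal A. \tag{16}$$

Let $F(\pi,s;\nu)=\mathbb E^\pi_\mu s+1-\mathbb E^\pi_\nu e^s$. For a single rival $\nu$, let $\pi$ select a maximizing tree in Equation 6, and let $s$ be $\log(p_\mu/p_\nu)$ truncated to $[-M,M]$. Each term $p_\mu s+p_\nu(1-e^s)$ is nonnegative and nondecreasing in $M$. By monotone convergence, $F\to J(\nu)>\gamma_0$. Since $\mu$ and $\nu$ share the distribution of $w$, bounded approximation in $L^1$ then gives a continuous pair with $\pi>0$ and $F>\gamma_0$.

By compactness, there are finitely many such pairs $(\pi_i,s_i)$ with $\max_iF(\pi_i,s_i;\nu)>\gamma_0$ throughout $\mathcal A$. The vectors $(F(\pi_i,s_i;\nu))_i$ form a compact convex set disjoint from $\{z:z_i\le\gamma_0\text{ for all }i\}$. Separating these sets gives probability weights $b_i$ with $\sum_ib_iF(\pi_i,s_i;\nu)>\gamma_0$ on $\mathcal A$. Set

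$$\pi=\sum_ib_i\pi_i,\qquad s=\frac{\sum_ib_i\pi_is_i}{\pi}.$$

Jensen's inequality gives $F(\pi,s;\nu)>\gamma_0$ on $\mathcal A$. With $H=\max_{\mathcal A}\mathbb E_\nu^\pi e^s$, we obtain $\mathbb E_\mu^\pi s-\log H\ge\mathbb E_\mu^\pi s+1-H>\gamma_0$. Subtracting slightly more than $\log H$ from $s$ proves Equation 16.

**Step 3: the procedure.** Put $\eta=\Lambda^{-1/5}$ and $\delta_k=\delta2^{-k-1}$. Run the following stage for $k=2,3,\dots$, using fresh arrivals for each collection of records.

1. Run a survey of order $k-1$ and accuracy $\delta_k$, obtaining a ball $B$.
2. Run a survey of order $k$ and accuracy $\eta$, obtaining a ball $B'$.
3. A *plan* consists of a rule $a$, a continuous design $\pi$ of order $k$, and a continuous score with $|s|\le1/\eta$, such that $\mathbb E_\nu^\pi e^s\le1$ whenever $\nu\in B$ and $r_a(\nu)\ge\epsilon$. Its *yield* is $\min_{\nu\in B'}\mathbb E_\nu^\pi s$. Plans exist, since $s=0$ is allowed. Choose one whose yield $\gamma$ is within $\eta$ of the supremum. If $\gamma\le\eta$, go to the next stage.
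4. Collect $m=\lceil(1+\eta)\log(1/\delta_k)/\gamma\rceil$ records under $\pi$. If their scores sum to at least $\log(1/\delta_k)$, stop and use $a$. Otherwise, go to the next stage.

If $d$ arrivals have been used in total, abandon the stages and run the fallback on fresh arrivals.

Suppose $\mu_d\in B$ and the chosen rule has regret above $\epsilon$. Then $\mathbb E_{\mu_d}^\pi e^s\le1$. By Equation 13 and Markov's inequality, item 4 stops with probability at most $\delta_k$. The total error probability is at most $\sum_{k\ge2}2\delta_k+\delta/2=\delta$, so the procedure is valid.

**Step 4: part (a).** Take $(\pi,s)$ from Equation 16. The set $\{\nu\sim_{K-1}\mu:\mathbb E_\nu^\pi e^s\ge1\}$ is compact and contains no rival. So $V-U\le\epsilon-2\xi$ on it for some $\xi>0$. Choose $a$ from Equation 14 with this $\xi$. The open sets

$$O=\{\nu:r_a(\nu)<\epsilon\text{ or }\mathbb E_\nu^\pi e^s<1\},\qquad O'=\{\nu:\mathbb E_\nu^\pi s>\gamma_0\}$$

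contain the $\sim_{K-1}$ class and the $\sim_K$ class of $\mu$, respectively.

Let $\delta$ be small, and consider stage $K$ if it is reached. By (S), outside an event of probability at most $\delta_K+\eta+o(1)$, we have $\mu_d\in B\subseteq O$ and $\mu_d\in B'\subseteq O'$. Then $(a,\pi,s)$ is a plan, so the chosen plan has $\gamma\ge\gamma_0-\eta>\eta$. Its total score has mean at least $(1+\eta)\log(1/\delta_K)$ and variance at most $m/\eta^2$. By Chebyshev's inequality, it fails to stop with probability $O(\eta^{-4}\Lambda^{-1})=O(\eta)$.

It remains to count arrivals. Everything before item 2 of stage $K$ uses records of order below $K$, in a number bounded independently of $d$. This takes $o_P(d^{1-1/K})$ arrivals. As $\delta\to0$, item 2 uses $O(\Lambda^{4/5})=o(\Lambda)$ records, and item 4 uses at most $(1+o(1))\Lambda/\gamma_0$.

For any fixed $b>0$, Equation 12 says that $bn^*$ arrivals yield an asymptotically Poisson number of records with mean $b^K\Lambda/I$. So, with probability tending to one in the iterated limit, item 2 ends within any fixed positive multiple of $n^*$, and item 4 ends within $bn^*$ whenever $b^K>I/\gamma_0$. Letting $\gamma_0\uparrow I$ proves part (a).

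**Step 5: part (b).** Fix $0<c<1$. Mix a nearly minimizing rival with a small weight on $\nu_1$ from Step 1. Concavity of $V$ and convexity of $J$ give a rival $\nu$ and numbers $\alpha>0$ and $c'<1$ such that

$$V(\nu)-U>\epsilon,\qquad\nu\ge\alpha\mu,\qquad c^KJ(\nu)/I<c'.$$

Let $n=\lfloor cn^*\rfloor$, and let $S$ be the set of segments with at least $K$ visits by time $n$. By Equation 12, $|S|$ is asymptotically Poisson with mean $c^K\Lambda/I$. By Equation 11, the event $E$ that no segment has more than $K$ visits has probability $1-o(1)$. On $E$, the log likelihood ratio of the transcript is

$$L=\sum_{x\in S}v(w_x,h_x),\qquad v(w,h)=\log\frac{p_\mu(h\mid w)}{p_\nu(h\mid w)}\quad\text{for }h\text{ of length }K.$$

Extend $v$ backward to shorter histories of positive probability. At each one, take the maximum over the next treatment of the expected next value of $v$ under $\mu$. By backward induction, $v(w,\varnothing)$ is the maximum over trees in Equation 6.

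Put $A=\log(1/\alpha)$, so that $v\le A$. Since $p_\mu=p_\nu$ at length $K-1$, the value there is a maximum of two divergences. Hence $0\le v\le A$ at every length below $K$. The final value has conditional second moment at most $A^2+1$, because $r\log^2r\le1$ for $0<r\le1$.

Condition on the signals and on the entire sequence of arriving segments, and suppose $E$ holds. Types are independent, so under $\mathbb P_\mu$ the law of the next outcome depends only on its treatment and on its own segment's signal and history. Each of the $K|S|$ visits to $S$ therefore changes $\sum_{x\in S}v(w_x,h_x)$ by an increment with nonpositive conditional mean and bounded conditional second moment. It follows that

$$L\le\sum_{x\in S}v(w_x,\varnothing)+M,$$

where $M$ is a sum of martingale differences with variance $O(|S|)$.

The set $S$ is independent of the signals. Given $S$, the first sum has mean $|S|J(\nu)$ and variance at most $A^2|S|$. Chebyshev's inequality now gives $\limsup_d\mathbb P_\mu[E,\ L>c'\Lambda]=O(1/\Lambda)$. Changing measure on $E\cap\{L\le c'\Lambda\}$ and using Equation 15,

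$$\limsup_{d\to\infty}\mathbb P_\mu[\tau\le n]\le O(1/\Lambda)+e^{c'\Lambda}\delta=O(1/\Lambda)+\delta^{1-c'}.$$

This tends to zero with $\delta$. Q.E.D.

## Appendix C: Proof of Theorem 3

If $\nu\sim_2\mu$, then $\beta$ has the same conditional mean and variance under both profiles. So

$$\mathbb E_\nu[(\beta-t)_+\mid w]\le(\bar\beta-t)_++\mathbb E_\nu[(\beta-\bar\beta)_+\mid w]\le(\bar\beta-t)_++\tfrac12\sqrt{\mathrm{Var}_\mu(\beta\mid w)}.$$

Using the minimizer in Equation 3 gives Equation 8. It also gives $G_2=0$ when $\beta$ is a function of $w$.

Conversely, suppose $G_2=0$ at every budget. Then $V(\mu)=U$ at every budget. These are the integrals of the upper quantile functions of $\beta$ and $\bar\beta(w)$, so the two variables have the same distribution. Their second moments agree, and hence $\mathbb E_\mu\mathrm{Var}_\mu(\beta\mid w)=0$.

For the last claim, let $\nu$ make $\theta_0$ and $\theta_1$ conditionally independent and $\{0,1\}$-valued, with the same conditional means as under $\mu$. At almost every signal, both $\beta=1$ and $\beta=-1$ have positive probability. A function of $w$ that attains $U$ thus treats some mass with effect $-1$ and leaves untreated some mass with effect $1$. Exchanging them shows that $V(\nu)>U$. Q.E.D.

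## Appendix D: Proof of Theorem 4

**Part (a).** We combine the quadratic bound of Scarf (1958), interval-based bands for monotone functions (as in Dümbgen 2003), and a check on fresh data (as in Robins and van der Vaart 2006). All assignments are fair coin flips.

Label the segments in increasing order of signal. Let $g_x=1$ for the top $qd$ segments and $g_x=-1$ for the rest. Let $\zeta$ be a small universal multiple of $\epsilon$, fixed below. For $t\in[-1,1]$ and $u\in[\zeta,2]^d$, define

$$Q(\beta;t,u)=\frac1d\sum_x\frac{(y_x-u_x)^2}{4u_x},\qquad y_x=g_x(\beta_x-t).$$

By Equation 2, treating the top $qd$ segments has regret at most $d^{-1}\sum_x(-y_x)_+$. Since $(-y)_+\le(y-u)^2/(4u)$, this regret is at most $Q(\beta;t,u)$ in every population.

*Choosing $t$ and $u$.* For an interval $A$ of labels, let $m_A=|A|/d$. Using $n_1$ arrivals, estimate the mean effect in $A$ by $(n_1m_A)^{-1}\sum_iZ_i\mathbf 1\{X_i\in A\}$, clipped to $[-1,1]$. With $n_1=O(\zeta^{-2}\log(2d/\delta))$, all these errors are at most $\zeta/(4\sqrt{m_A})$ with probability at least $1-\delta/2$. This is automatic when the bound is at least 2. Otherwise, it follows from Bernstein's inequality and a union bound.

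Let $\mathcal C$ be the set of nondecreasing vectors in $[-1,1]^d$ whose interval means are all within $\zeta/(2\sqrt{m_A})$ of the estimates. Choose $(t,u)$ to minimize $\max_{\beta'\in\mathcal C}Q(\beta';t,u)$, or arbitrarily if $\mathcal C$ is empty.

Suppose the estimates are accurate as above, and $\beta$ is uniformly within $\zeta/4$ of a nondecreasing $\beta^0\in[-1,1]^d$. Then $\beta^0\in\mathcal C$. We bound the minimum by exhibiting one choice of $(t,u)$.

Take $t$ to be the value of $\beta^0$ at the lowest treated segment, so that $y_x^0=g_x(\beta_x^0-t)\ge0$. For each $j\ge1$, the segments on one side of the cutoff with $\zeta(j-1)^2\le y_x^0<\zeta j^2$ form an interval, which we call a block. For $x$ in a block, consider the two intervals that run from $x$ to the ends of the block, each including $x$. Let $m_x$ be the smaller of their masses, and put $e_x=\zeta/\sqrt{m_x}$.

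For any $\beta'\in\mathcal C$, the entry $\beta'_x$ lies between the means of $\beta'$ on these two intervals. Each mean is within $e_x$ of the corresponding mean of $\beta^0$. Hence

$$\zeta(j-1)^2-e_x\le y'_x\le\zeta j^2+e_x.$$

With $u_x=\zeta j^2+e_x$, we get

$$\frac{(y'_x-u_x)^2}{4u_x}\le\frac{(\zeta j+e_x)^2}{\zeta j^2+e_x}\le2\zeta+\frac{2\zeta}{j^2m_x+\sqrt{m_x}}.$$

Replacing $u_x$ by $\min(u_x,2)$ cannot increase the left side, because $|y_x'|\le2$. Each value of $m_x$ in $\{1/d,2/d,\dots,1\}$ occurs at most twice in a block, and there are at most two blocks for each $j$. Therefore,

$$Q(\beta';t,u)\le2\zeta+8\zeta\sum_{j\ge1}\int_0^1\frac{dm}{j^2m+\sqrt m}=\Big(2+16\sum_{j\ge1}\frac{\log(1+j^2)}{j^2}\Big)\zeta=:C_0\zeta.$$

The pair actually chosen thus has $Q(\beta^0;t,u)\le C_0\zeta$, and so $Q(\beta;t,u)\le2C_0\zeta+\zeta/32$. Setting $\zeta=\epsilon/(8C_0+4)$ makes this at most $\epsilon/4$.

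*Checking $Q$.* Take $n$ fresh arrivals, and let $\xi_i=g_{X_i}(Z_i-t)-u_{X_i}$, so that $|\xi_i|\le4$. In every population,

$$\hat Q=\frac d{n(n-1)}\sum_{i\ne j}\mathbf 1\{X_i=X_j\}\frac{\xi_i\xi_j}{4u_{X_i}}$$

is unbiased for $Q=Q(\beta;t,u)$. Its kernel has second moment at most $16d/\zeta^2$. The conditional mean of the kernel given one observation has second moment at most $4Q/\zeta$. The variance formula for U-statistics gives

$$\mathrm{Var}\,\hat Q\le\frac{16Q}{n\zeta}+\frac{32d}{n(n-1)\zeta^2}\le\frac{Q\epsilon+\epsilon^2}{100}$$

for some $n=O(\sqrt d/\epsilon^2)$. By Chebyshev's inequality, the event $\hat Q\le\epsilon/2$ has probability at least $4/5$ if $Q\le\epsilon/4$, and at most $1/5$ if $Q>\epsilon$. A majority of $O(\log(2/\delta))$ repetitions lowers both error probabilities to $\delta/2$.

If the majority passes, treat the top $qd$ segments. Otherwise, run the fallback. This procedure is valid. Under the stated condition on $\beta$, it passes with probability at least $1-\delta$, within the claimed number of arrivals.

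**Part (b).** We use paired perturbations as in Paninski (2008). Set all signals to zero and impose Equation 10. Then $\mathbb P[Z=1\mid X=x,T]=(1+\beta_x)/2$ under either treatment, so any procedure can be simulated from independent pairs $(X_i,Z_i)$.

The null population has $\beta_x=0=w_x$. In the alternatives, $\beta_{2j}=-\beta_{2j-1}=s_j\Delta$, where $\Delta=20\epsilon\le1/2$ and the $s_j$ are independent uniform signs. For $n$ observations, the mixture of alternatives satisfies

$$1+\chi^2(\text{mixture}\,\|\,\text{null})=\mathbb E_{s,s'}\Big(1+\frac{2\Delta^2}d\sum_js_js_j'\Big)^n\le e^{n^2\Delta^4/d}.$$

Two alternatives that differ in one sign have KL divergence at most $6n\Delta^2/d$. Take $n=\lfloor c\sqrt d/\epsilon^2\rfloor$, with $c$ small enough that both total variation distances are at most $1/20$.

Truncate the procedure at $n$, returning any policy if it has not stopped. Under an alternative, the regret is

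$$\frac\Delta2-\frac\Delta d\sum_js_j(a_{2j}-a_{2j-1})\in[0,\Delta].$$

Each $s_j(a_{2j}-a_{2j-1})$ has expectation at most $1/20$ under the mixture, so the expected regret is at least $0.45\Delta$. Validity bounds it above by $\epsilon+\Delta(\delta+\mathbb P[\tau>n])$. Thus $\mathbb P[\tau>n]\ge0.3$ under the mixture, and $\mathbb P[\tau>n]\ge1/4$ under the null. Q.E.D.

## Appendix E: Proof of Theorem 5

Related moment constructions show that positivity is hard to test (Juditsky and Nemirovski 2002, Blanchard et al. 2018). Here the moment problem can be solved exactly. Let $T_k$ be the Chebyshev polynomial, so that $T_k(\cos\varphi)=\cos k\varphi$ and $T_k(\cosh u)=\cosh ku$.

**Upper bound.** Suppose $G_\infty=0$. Let $a(w)$ attain $U$, and let $t$ attain $V(\mu)$ in Equation 2. For every $\nu\sim_k\mu$,

$$V(\nu)-U\le\mathbb E_\nu\big[a(w)(t-\beta)_++(1-a(w))(\beta-t)_+\big]. \tag{17}$$

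At $\nu=\mu$, equality holds and both sides are zero. So, under $\mu$, we have $\beta\ge t$ wherever $a>0$, and $\beta\le t$ wherever $a<1$.

Let $P(z)=c_k(1+T_k(1-2z))/2$. On $[0,1]$, we have $0\le P\le c_k$. At $z=-\sinh^2u$, we have $P(z)=c_k\cosh^2(ku)\ge-z$. Hence, for any $b>1-t$ and all $\beta\le1$,

$$(t-\beta)_+\le b\,P\big((\beta-t)/b\big).$$

The right side is a polynomial of degree $k$. Its product with $a(w)$ has the same expectation under $\nu$ as under $\mu$, and under $\mu$ that expectation is at most $bc_k/2$. Letting $b\downarrow1-t$ bounds the first term of Equation 17 by $(1-t)c_k/2$. The symmetric argument bounds the second term by $(1+t)c_k/2$. So $G_k\le c_k$.

**Attainment.** Let $u$ attain Equation 9, and put $y=\sinh^2u$. We have $0<y<1$, because the logarithmic derivative $\coth u-k\tanh(ku)$ of $\sinh u/\cosh(ku)$ is negative once $\sinh u\ge1$.

Take the nodes $z_j=(1-\cos(j\pi/k))/2$ for $j=0,\dots,k$. Lagrange interpolation gives

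$$f(-y)=\sum_j\ell_jf(z_j),\qquad\ell_j=\prod_{i\ne j}\frac{-y-z_i}{z_j-z_i},$$

for every polynomial $f$ of degree at most $k$. The sign of $\ell_j$ is $(-1)^j$. The choices $f=1$ and $f(z)=T_k(1-2z)$ give $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=\cosh(2ku)$. Hence $H:=\sum_{j\text{ even}}\ell_j=\cosh^2(ku)$.

Define two distributions on $[-1,1]$. The first puts mass $\ell_j/H$ at $z_j$ for even $j$. The second puts mass $|\ell_j|/H$ at $z_j$ for odd $j$, and mass $1/H$ at $-y$. By the interpolation identity, their first $k$ moments agree.

Let $w=\pm1$ with equal probability. Draw $z$ independently, set $\beta=wz$, and impose Equation 10. Let $\mu$ and $\nu$ be the profiles obtained from the first and second distributions of $z$. Then $\nu\sim_k\mu$.

Under $\mu$, we have $z\ge0$, so treating the segments with $w=1$ is optimal and $U=\mathbb Ez/2$. Under $\nu$, the effect is symmetric about zero, so $V(\nu)=\mathbb E_\nu|z|/2$. Therefore,

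$$G_k\ge V(\nu)-U=\mathbb E_\nu(-z)_+=y/H=c_k.$$

Finally, let $c_{k+1}<\epsilon<c_k$. Every profile with $G_\infty=0$ has $G_{k+1}<\epsilon$, and the profile just constructed has $G_k>\epsilon$. The largest index is therefore $k+1$. Q.E.D.
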